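# The Price of Not Hallucinating: The Exact Worst-Case Tradeoff Between Hallucination and Distortion in Image Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned reconstruction methods are more accurate than classical ones, but they sometimes produce features that noise cannot explain. Experiments with the Conformal Hallucination Estimation Metric (CHEM) suggest a tradeoff between the two effects. This paper determines its worst-case form when hallucination is measured against a baseline method. A reconstruction has *hallucination factor* at most $c$ if, in every dictionary and for all radii, its error overshoots the radii no more, on average, than $c$ times the baseline error does.

Let $D_0<\infty$ be the mean squared error (MSE) of the baseline. For any imaging task and any $c\in[1,2]$, a network with MSE $D\le D_0$ can be post-processed to have factor at most $c$ and MSE at most $D+(2-c)^2(D_0-D)$. This requires only the law of the baseline error, the law of the network's residual, and the number $D$. The curve cannot be improved. For every Gaussian denoising or invertible deconvolution problem whose noise covariance has large effective rank, we construct an image distribution on which no reconstruction does appreciably better.

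For Gaussian noise and one fixed dictionary, tested coefficient by coefficient as in CHEM, the answer is a power law. As the optimal relative MSE $\varepsilon$ tends to zero, the constrained optimum for $c\in(1,2]$ is $\varepsilon^{4(1-1/c)^2+o(1)}$ in the worst case.

## 1. Introduction

Neural networks now set the standard of accuracy in denoising, deconvolution and super-resolution. Their use in astronomy and medicine is held back by hallucinations, that is, plausible structures in the output that differ from the scene. A user needs to know whether such errors are a defect that can be removed or a price that must be paid for accuracy.

Li, Rosellon-Inclan, Kutyniok and Starck [1] regard a feature as hallucinated when it is too large to be attributed to noise. Their metric, CHEM, records how far the wavelet or shearlet coefficients of the error overshoot calibrated radii. They observe that, late in training, the loss can keep falling while CHEM rises. They leave two questions open: what causes this tradeoff, and how to avoid committing to a predefined dictionary.

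We answer a precise version of both questions. We compare the error of a reconstruction with $c$ times the error of a baseline, in all dictionaries at once. Let $D^*$ be the smallest achievable MSE and $D_0$ that of the baseline. In the worst case over image distributions, and under high-dimensional Gaussian noise, the least MSE compatible with the factor $c$ is

$$
D^*+(2-c)^2\,(D_0-D^*),\qquad 1\le c\le 2. \tag{1}
$$

Thus accuracy never requires a factor above two, whereas a factor of one can cost the entire gain over the baseline.

### 1.1 Related Work

Bhadra et al. [2] locate hallucinations through the null space of the forward operator. Gottschling et al. [3] show that overly accurate reconstruction of particular images forces details to be transferred to other images. Iagaru et al. [4] give necessary and sufficient conditions for such transfers and bound their size by the diameters of feasible sets. These results concern individual images with nearly identical measurements. They do not give the least average error compatible with a prescribed level of hallucination.

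The closest results in form concern perceptual quality. Blau and Michaeli [5] introduced the perception–distortion function, Freirich, Michaeli and Meir [6] computed it for the MSE and the Wasserstein distance, and Cohen et al. [7] related perception to uncertainty. Those constraints apply to the law of the output, whereas ours applies to the law of the error. Limited translation estimators [8] and tradeoffs between global and local risks [9] protect against the worst signal. Here both criteria are evaluated under the same image distribution. For independent Gaussian mixtures, Tan, Baron and Dai [10] showed that linear filters are asymptotically optimal for the maximum error, although in general they do not minimize the MSE.

Several ingredients have earlier sources.

- Jensen's inequality bounds the error of the posterior mean by twice the noise; see, for example, the moment bounds in [11].
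- Projections in convex order were developed in [12, 13].
- Matching the residual to the noise law is used for training in [14]. A convex-order constraint between signal and data is used for denoising in [15].
- Restoring significant wavelet coefficients of the residual goes back to the multiresolution support [16].
- Our lower bound uses random lattices near the decoding threshold, as in [17].
- Our fixed-dictionary exponent is analogous to Forney's tradeoff between erasures and undetected errors [18].

To our knowledge, neither the law (1) nor the exponent of Theorem 3.4 has appeared before.

### 1.2 Contributions

- **Removing hallucinations.** For any task with square-integrable errors, any network at least as accurate as the baseline can be moved onto or below the curve (1), with its own MSE in place of $D^*$ (Theorem 2.3). No dictionary is chosen. For Gaussian noise and $c=2$, a coefficientwise version needs only finitely many unlabeled measurements (Proposition 2.4).

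- **Optimality.** The curve is asymptotically exact for Gaussian noise as the effective rank of the covariance grows, even among methods that know the image distribution (Theorem 3.1). In the underlying white-noise example, the obstruction occurs with probability tending to one (Theorem 3.2).

- **Fixed dictionaries.** For Gaussian noise and any fixed finite dictionary, we determine the exact worst-case exponent of the coefficientwise tradeoff as the MSE tends to zero (Theorem 3.4). It is attained with at most one additional network evaluation per atom.

### 1.3 Impact and Future Directions

The results separate two situations in model assessment. A network whose factor exceeds two is strictly improvable: the same operation lowers its factor and its MSE. Below two, the conflict can belong to the imaging problem itself, and then no architecture, loss function or amount of training data removes it. The extremal distributions that we construct are artificial. Locating real image ensembles relative to the worst-case curve is a natural next step.

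## 2. Methodology

### 2.1 Notations

Let $(X,Y)$ be a random pair, where $Y\in\mathbb R^n$ is the ground truth and $X$ is the measurement. A *reconstruction* is a measurable map $\Phi$, which may also use an independent random seed. We write

$$
e_\Phi=\Phi(X)-Y,\qquad D(\Phi)=\mathbb E|e_\Phi|^2,\qquad D^*=\inf_\Phi D(\Phi),
$$

where $|\cdot|$ is the Euclidean norm. We fix a baseline reconstruction $\Phi_0$, with error $\eta$ and $D_0=\mathbb E|\eta|^2\in(0,\infty)$.

In the *Gaussian model*, $X=Y+\eta$ and $\Phi_0(X)=X$, where $\eta\sim\mathcal N(0,\Sigma)$ is independent of $Y$ and $\Sigma$ is positive definite. This covers denoising. After inverse filtering, it also covers deconvolution with an invertible blur.

### 2.2 The hallucination factor

A *dictionary* is a finite family $\Psi=(\psi_j)_{j\le N}$ of nonzero vectors, called atoms. For radii $R_j\ge0$ and a random error $e$, put

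$$
\mathrm H(e;\Psi,R)=\mathbb E\max_{j\le N}\big(|\langle e,\psi_j\rangle|-R_j\big)_+ .
$$

This is the hallucination estimation metric of [1] for a box of coefficients and the maximum distance. For a single atom, $\mathrm H(e;\psi,R)$ is the coefficientwise score. CHEM is the average of these scores after truncation, which can only lower them.

Write $e\preceq e'$ if $\mathrm H(e;\Psi,R)\le \mathrm H(e';\Psi,R)$ for all dictionaries and all radii.

**Definition 2.1 (Hallucination factor).** The hallucination factor of $\Phi$ is

$$
\kappa(\Phi)=\inf\{c>0:\ e_\Phi\preceq c\eta\}.
$$

For any set of atoms $\Psi$, the *coefficientwise factor* $\kappa_\Psi(\Phi)$ is the infimum of all $c>0$ such that $\mathrm H(e_\Phi;\psi,R)\le \mathrm H(c\eta;\psi,R)$ for every $\psi\in\Psi$ and $R\ge0$.

Clearly $\kappa_\Psi\le\kappa$ and $\kappa(\Phi_0)=1$.

**Remark 2.2.** In [1], each model is calibrated on its own errors, so a model can lower its score by having larger radii. The factor accounts for radius and score together. Let $q_\alpha$ be the $(1-\alpha)$-quantile of $|\langle e,\psi\rangle|$, which is the population value of an input-independent conformal radius. The standard identities for conditional value-at-risk [19] give

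$$
T_\alpha(e):=q_\alpha+\tfrac1\alpha \mathrm H(e;\psi,q_\alpha)=\min_{R\ge0}\big\{R+\tfrac1\alpha\mathrm H(e;\psi,R)\big\}
$$

and $\mathrm H(e;\psi,R)=\sup_{0<\alpha<1}\alpha\,(T_\alpha(e)-R)$. Hence $\kappa_\Psi(\Phi)\le c$ exactly when $T_\alpha(e_\Phi)\le c\,T_\alpha(\eta)$ for every atom and every $\alpha$.

### 2.3 Removing hallucinations in all dictionaries

The *residual* of a network is $U=\Phi_0(X)-\Phi(X)$. It is computed without the ground truth, and $e_\Phi=\eta-U$. We repair the network by replacing $U$ with a function of $U$ that is dominated by $\eta$.

**Theorem 2.3 (Achievability).** Let $(X,Y)$ be arbitrary and $D(\Phi)<\infty$.

(i) There is a Borel map $\Pi:\mathbb R^n\to\mathbb R^n$, determined by the laws of $U$ and of $\eta$, such that $\Phi^\natural=\Phi_0-\Pi(U)$ satisfies

$$
\kappa(\Phi^\natural)\le2,\qquad D(\Phi^\natural)\le D(\Phi)-\mathbb E|h|^2,\qquad\text{where } h=\Phi(X)-\Phi^\natural(X).
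$$

(ii) Suppose that $D(\Phi)\le\bar D\le D_0$. There is a Borel map $S$, determined by the same two laws and by $\bar D$, such that for every $c\in[1,2]$ the reconstruction $\Phi_c=\Phi_0-(c-1)S(U)$ satisfies

$$
\kappa(\Phi_c)\le c,\qquad D(\Phi_c)\le\bar D+(2-c)^2(D_0-\bar D).
$$

The proof is in Section 5.2. In the Gaussian model the law of $\eta$ is the noise law, so part (i) needs no clean images. In super-resolution it is the law of the missing detail, which must be supplied.

The detection analysis in [1] assumes a decomposition of the error into an artifact and a sub-Gaussian remainder. In the Gaussian model, part (i) provides one for every network with finite MSE:

$$
\Phi(X)=Y+h+\eta',\qquad \eta'\preceq2\eta .
$$

The artifact $h$ need not be sparse, but it is observable. It is nonzero whenever $\kappa(\Phi)>2$, and subtracting it lowers the MSE by at least its energy.

### 2.4 A finite-sample version

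Consider the Gaussian model and any set of atoms $\Psi$, normalized by $\langle\Sigma\psi,\psi\rangle=1$. Put $w=\mathbb E\sup_{\psi\in\Psi}|\langle\eta,\psi\rangle|$. Always $w\le\sqrt n$, and $w\le\sqrt{2\log 2N}$ for $N$ atoms. Let $\mathrm H_0(R)=\mathbb E(|Z|-R)_+$, with $Z$ standard normal.

> **Algorithm 1 (Repair from unlabeled measurements).** The input is $X_1,\dots,X_M$.
>
> 1. Set $U_i=X_i-\Phi(X_i)$ and $\delta=(4w+6\sqrt{\log M}+1)/\sqrt M$.
> 2. Let $\mathcal K$ be the set of $(s_1,\dots,s_M)$ with $\frac1M\sum_i(|\langle s_i,\psi\rangle|-R)_+\le \mathrm H_0(R)+\delta$ for all $\psi\in\Psi$ and $R\ge0$.
> 3. Let $(S_i)$ be the Euclidean projection of $(U_i)$ onto $\mathcal K$. Output the images $X_i-S_i$.

**Proposition 2.4.** Let the $M\ge2$ pairs $(X_i,Y_i)$ be i.i.d. from the Gaussian model, and let $D(\Phi)<\infty$. For all $\psi\in\Psi$ and $R\ge0$, the error $e_i$ of each output satisfies

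$$
\mathrm H(e_i;\psi,R)\le \mathrm H(2\eta;\psi,R)+\delta,\qquad \mathbb E|e_i|^2\le D(\Phi)+2D_0/M .
$$

The proof is in Section 5.3. Since the algorithm runs on the test measurements themselves, the guarantee does not depend on the distribution on which $\Phi$ was trained.

## 3. Understanding the Causes of the Tradeoff

### 3.1 Optimality of the curve

In the Gaussian model, define the worst-case hallucination–distortion function by

$$
\mathcal D_\Sigma(m,c)=\sup_{\text{laws of }Y:\ D^*\le mD_0}\ \ \inf_{\Phi:\ \kappa(\Phi)\le c}\ \frac{D(\Phi)}{D_0}.
$$

Theorem 2.3, applied to an MSE-optimal reconstruction, gives $\mathcal D_\Sigma(m,c)\le m+(2-c)^2(1-m)$. Our main result is the converse.

**Theorem 3.1 (Exact tradeoff).** For every $\varepsilon>0$ there is $r(\varepsilon)$ with the following property. Consider the Gaussian model with $\operatorname{tr}\Sigma/\lambda_{\max}(\Sigma)\ge r(\varepsilon)$, and let $m\in[0,1]$. There is a law of $Y$ with $D^*\le(m+\varepsilon)D_0$ such that, for all $c\in[1,2]$ and all reconstructions $\Phi$,

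$$
\kappa(\Phi)\le c\quad\Longrightarrow\quad D(\Phi)\ge\big(m+(2-c)^2(1-m)-\varepsilon\big)D_0 .
$$

Consequently, for $m\in(0,1]$ and $c\in[1,2]$,

$$
\mathcal D_\Sigma(m,c)\longrightarrow m+(2-c)^2(1-m)\qquad\text{as }\operatorname{tr}\Sigma/\lambda_{\max}(\Sigma)\to\infty .
$$

The rank condition holds for any fixed blur whose transfer function is bounded above and away from zero, once the field of view is large. The proof, in Section 5.5, rests on a statement about individual reconstructed images. Write $\|z\|_\Psi=\max_{\psi\in\Psi}|\langle z,\psi\rangle|$.

**Theorem 3.2 (Strong converse).** Consider the Gaussian model with $\Sigma=I$. Along a sequence $n\to\infty$, there are finitely supported laws of $Y$ and dictionaries $\Psi$ such that

$$
D^*=o(n),\qquad \mathbb E\big(\|\eta\|_\Psi-1\big)_+\to0,
$$

and, for every $\varepsilon>0$,

$$
\inf_\Phi\ \mathbb P\Big(\|e_\Phi\|_\Psi+\frac{|e_\Phi|}{\sqrt n}\ge2-\varepsilon\Big)\longrightarrow1 .
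$$

Each atom is supported on a patch of $O((\log n)^{9/7})$ pixels.

The proof is in Section 5.4. These images can be denoised almost perfectly. Yet every almost perfect reconstruction contains, with high probability, a feature error nearly twice the largest noise coefficient in the whole image. Because the statement holds in probability, truncating the metric or allowing a fixed miscoverage $\alpha<1$ does not remove the obstruction.

Informally, the cause is the presence of rare alternative scenes. In a patch of $k$ pixels, one scene is very likely, but many others fit the data about equally well. They differ from it by lattice vectors $v$ with $|v|^2\approx2k$. Choosing the likely scene when an alternative is true gives an error whose inner product with $v$ has size $2k$. The noise has inner product at most about $k$ with all these vectors.

A failure of log-concavity is necessary for this effect. Hargé [20] proved that a measure with a log-concave density with respect to a Gaussian is dominated by that Gaussian in convex order, after both are centered. If $Y$ has a log-concave density, this applies to every posterior. The posterior mean then has $\kappa\le1$, so there is no tradeoff for $c\ge1$.

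When data are missing, the curve $(2-c)^2$ is already forced by coefficientwise scores.

**Proposition 3.3.** There are noiseless tasks with $Y\in\mathbb R^{2k}$, in which $X$ consists of the first $k$ coordinates of $Y$ and $\Phi_0(X)=(X,0)$, such that $D_0=k$, $D^*\le4$, and the following holds. If $\Psi$ is the set of all atoms and $\kappa_\Psi(\Phi)\le c\le2$, then $D(\Phi)\ge((2-c)^2-o(1))D_0$ as $k\to\infty$.

In Haar coordinates, this is twofold super-resolution of a signal. The proof is in Section 5.6.

### 3.2 The tradeoff in a fixed dictionary

We now fix one dictionary, such as a wavelet basis or a shearlet frame, and test its coefficients separately. Define $\mathcal D_{\Sigma,\Psi}(\varepsilon,c)$ like $\mathcal D_\Sigma(\varepsilon,c)$, with $\kappa_\Psi$ in place of $\kappa$.

**Theorem 3.4 (Exact exponent).** In the Gaussian model, fix $\Sigma$, a finite dictionary $\Psi$ and $c\in(1,2]$. Then

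$$
\mathcal D_{\Sigma,\Psi}(\varepsilon,c)=\varepsilon^{\,4(1-1/c)^2+o(1)}\qquad(\varepsilon\to0).
$$

The upper bound is attained by a randomized post-processing of any network with $D(\Phi)\le\varepsilon D_0$. It uses $\varepsilon$ and at most one additional evaluation of $\Phi$ per atom, but not the law of $Y$.

For orthonormal bases the upper bound is dimension-free: if $0<\gamma<4(1-1/c)^2$, then $\mathcal D_{\Sigma,\Psi}(\varepsilon,c)\le K\varepsilon^\gamma$, where $K$ depends only on $c$ and $\gamma$.

The proof is in Section 5.7. For example, take $c=3/2$. In a fixed dictionary, asymptotically $4/9$ of the gain in decibels can always be kept, and in the worst case no more. With all dictionaries tested simultaneously, an arbitrarily large gain may shrink to about 6 dB in high dimension.

## 4. Conclusions and Discussion

We determined how much accuracy must be given up, in the worst case, to keep reconstruction errors compatible with Gaussian noise. A factor of two is free, and it can be enforced in all dictionaries without ground truth. Below two, the price is the quadratic (1). For coefficientwise scores in one fixed dictionary, it is a power law.

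The results have limits. They are relative to the baseline, so they say little in directions where the baseline error is very large. The lower bounds concern worst-case distributions and do not show that the training curves in [1] are forced. Our finite-sample guarantee covers coefficientwise scores only. Finally, the exact high-dimensional curve for coefficientwise scores over all atoms remains open in the Gaussian model.

## 5. Theoretical Proofs

### 5.1 Notations

For square-integrable random vectors, write $(V,V')=\mathbb E\langle V,V'\rangle$ and $\|V\|^2=(V,V)$. Put $\mathcal C=\{V\in L^2:V\preceq\eta\}$. The cardinality of a set $B$ is $\#B$.

The functions that define $\mathrm H$ are even, convex and Lipschitz. Hence $\mathcal C$ is symmetric, convex and closed in $L^2$. By Jensen's inequality, it is stable under conditional expectations. For $D(\Phi)<\infty$, it follows that $\kappa(\Phi)\le c$ if and only if $e_\Phi/c\in\mathcal C$.

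Also, $e\preceq e'$ implies $Te\preceq Te'$ for every linear map $T$, as one sees by using the atoms $T^\top\psi_j$.

### 5.2 Proof of Theorem 2.3

(i) Let $V$ be the projection of $U$ onto $\mathcal C$ in $L^2$. The vector $\mathbb E[V\mid U]$ lies in $\mathcal C$ and is at least as close to $U$. By uniqueness, $V=\Pi(U)$ for a Borel map $\Pi$. This map minimizes $\mathbb E|U-\Pi(U)|^2$ subject to $\Pi(U)\preceq\eta$, a problem that involves only the two marginal laws.

The new error is $\eta-V$, and $(\eta-V)/2\in\mathcal C$. Thus $\kappa(\Phi^\natural)\le2$. Since $\eta\in\mathcal C$, the projection satisfies $(U-V,\eta-V)\le0$. Therefore

$$
D(\Phi)=\|\eta-U\|^2\ge\|\eta-V\|^2+\|U-V\|^2=D(\Phi^\natural)+\mathbb E|h|^2 .
$$

(ii) Consider

$$
\mathcal C'=\{V\in\mathcal C:\ 2(V,U)\ge D_0-\bar D+\|U\|^2\}.
$$

This set is closed, convex and stable under $\mathbb E[\,\cdot\mid U]$. It contains $\eta$, because $\|\eta-U\|^2\le\bar D$. As in (i), its element $V$ of least norm has the form $S(U)$, where $S$ is determined by the two laws and $\bar D$. Minimality gives

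$$
(\eta,V)\ge\|V\|^2 .
$$

Moreover,

$$
2\|V\|\,\|U\|\ge (D_0-\bar D)+\|U\|^2\ge2\sqrt{D_0-\bar D}\,\|U\| .
$$

Hence $\|V\|^2\ge D_0-\bar D$. This also holds if $U=0$, since then $\bar D=D_0$.

Put $\lambda=c-1\in[0,1]$. The vector $(\eta-\lambda V)/c$ is a convex combination of $\eta$ and $-V$, so $\kappa(\Phi_c)\le c$. Finally,

$$
\|\eta-\lambda V\|^2\le D_0-\lambda(2-\lambda)\|V\|^2\le\bar D+(1-\lambda)^2(D_0-\bar D).\qquad\square
$$

### 5.3 Proof of Proposition 2.4

The set $\mathcal K$ is closed, convex and invariant under permutations, and it contains $0$. The triples $(\eta_i,U_i,S_i)$ are therefore exchangeable, which gives $\mathrm H(S_i;\psi,R)\le\mathrm H_0(R)+\delta$. The first claim follows from $e_i=\eta_i-S_i$ and

$$
(|u-v|-R)_+\le(|u|-R/2)_++(|v|-R/2)_+ .
$$

Next we show that $(\eta_i)\in\mathcal K$ with probability at least $1-M^{-2}$. Put $R_0=\sqrt{\log M}$ and

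$$
\Gamma=\sup_{\psi\in\Psi,\ 0\le R\le R_0}\Big\{\frac1M\sum_i(|\langle\eta_i,\psi\rangle|-R)_+-\mathrm H_0(R)\Big\}.
$$

Write $(|u|-R)_+=(u-R)_++(-u-R)_+$. Symmetrization and the contraction principle [21] give $\mathbb E\Gamma\le4(w+R_0)/\sqrt M$. As a function of the whitened noise, $\Gamma$ is $M^{-1/2}$-Lipschitz. By Gaussian concentration, $\Gamma\le(4w+6R_0)/\sqrt M$ with probability at least $1-M^{-2}$. For $R>R_0$, the expression in braces is at most $\Gamma+\mathrm H_0(R_0)\le\Gamma+M^{-1/2}$. This proves the assertion.

If $q$ is the projection of $u$ onto a closed convex set containing $p$, then for every $x$,

$$
|x-u|^2+|x-p|^2-|x-q|^2=|u+p-q-x|^2-2\langle u-q,p-q\rangle\ge0 .
$$

Apply this with $x=(\eta_i)$ and $u=(U_i)$, taking $p=x$ if $x\in\mathcal K$ and $p=0$ otherwise. Exchangeability, Cauchy–Schwarz and $\mathbb E|\eta|^4\le3D_0^2$ give

$$
\mathbb E|e_i|^2\le D(\Phi)+\mathbb E\big[|\eta_i|^2\mathbf 1_{x\notin\mathcal K}\big]\le D(\Phi)+\sqrt3\,D_0/M.\qquad\square
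$$

### 5.4 Proof of Theorem 3.2

We first work on one patch of dimension $k$, with $k$ large. Let $Z$ be standard Gaussian in $\mathbb R^k$, with density $\varphi$, and put $L=k^{3/4}$. For a lattice $\Lambda\subset\mathbb R^k$, define

$$
p(z)=\sum_{v\in\Lambda}\varphi(z-v),\qquad q_z(v)=\frac{\varphi(z-v)}{p(z)},\qquad F(z)=\log\frac{p(z)}{\varphi(z)}=\log\sum_{v\in\Lambda}e^{\langle z,v\rangle-|v|^2/2}.
$$

The function $F$ is convex, and $\nabla F(z)=\sum_v v\,q_z(v)$. Thus

$$
G(Z):=Z-\nabla F(Z)=\mathbb E[Z\mid Z\bmod\Lambda].
$$

The next lemma gives a lattice in which only subexponentially many points compete to explain the data, although their posterior mean removes almost no noise.

**Lemma 5.1.** For $k>16$ there is a lattice such that

(a) $\mathbb P(F(Z)>L+u)\le4\exp(-\frac18\min\{u^2/k,u\})$ for all $u\ge0$;

(b) $\mathbb E|G(Z)|^2\le3L$.

*Proof.* By Siegel's mean value theorem [22], for every integrable $g\ge0$ and every $\Delta>0$, some lattice of covolume $\Delta$ satisfies $\sum_{v\ne0}g(v)\le\Delta^{-1}\int g$.

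Take $\Delta=(2\pi e)^{k/2}e^{-L}$ and $\tau=\sqrt{1-2L/k}$. Let $g$ be the sum of the densities of $\mathcal N(0,2I)$ and $\mathcal N(0,(1+\tau^2)I)$. The function $f(z)=\Delta\sum_{v\ne0}\varphi(z-v)$ then satisfies

$$
\mathbb Ef(Z)+\mathbb Ef(\tau Z)=\Delta\sum_{v\ne0}g(v)\le2 .
$$

Since $1/(\Delta\varphi(z))=\exp(L+(|z|^2-k)/2)$, we have

$$
F(z)\le\log(1+f(z))+\Big(L+\frac{|z|^2-k}2\Big)_+ . \tag{2}
$$

Hence $\mathbb P(F(Z)>L+u)\le3e^{-u/2}+\mathbb P(|Z|^2>k+u)$. The usual chi-square tail bound gives (a).

At $z=\tau Z$, the bracket in (2) equals $\tau^2(|Z|^2-k)/2$. Therefore

$$
\mathbb EF(\tau Z)\le\log3+\sqrt{k/2}\le2\sqrt k .
$$

On the other hand, $p$ is a probability density on a fundamental cell of volume $\Delta$. Jensen's inequality gives $\mathbb E\log p(Z)=\int_{\rm cell}p\log p\ge-\log\Delta$, that is, $\mathbb EF(Z)\ge L$. By convexity of $F$,

$$
\mathbb E\langle\nabla F(Z),Z\rangle\ge\frac{\mathbb EF(Z)-\mathbb EF(\tau Z)}{1-\tau}\ge k\,\frac{1+\tau}2\Big(1-\frac{2\sqrt k}L\Big)\ge k-3L .
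$$

The last step uses $(1+\tau)/2\ge1-L/k$. Since $G(Z)$ is a conditional expectation of $Z$,

$$
\mathbb E|G(Z)|^2=\mathbb E\langle G(Z),Z\rangle=k-\mathbb E\langle\nabla F(Z),Z\rangle\le3L.\qquad\square
$$

**The dictionary.** Fix this lattice. Put

$$
\mathcal V=\{v\in\Lambda:0<|v|^2\le9k\},\qquad \psi_v=\frac{v}{|v|^2/2+k^{9/10}},\qquad \|z\|_{\mathcal V}=\max_{v\in\mathcal V}|\langle z,\psi_v\rangle| .
$$

As $|\langle z,v\rangle|\le|v|^2/2+F(z)$, we have $\|z\|_{\mathcal V}\le1+(F(z)-k^{9/10})_+$. Integrating Lemma 5.1(a) gives, for an absolute constant $c_1>0$ and large $k$,

$$
\mathbb E(\|Z\|_{\mathcal V}-1)_+\le\exp(-c_1k^{4/5}). \tag{3}
$$

**Typical residuals.** Given $Z$, draw $V$ from $q_Z$ and put $Z'=Z-V$. Conditionally on $Z\bmod\Lambda$, the vector $Z'$ is an independent copy of $Z$. In particular, $Z'$ is standard Gaussian and $\mathbb E[Z'\mid Z]=G(Z)$. Thus

$$
\mathbb E[|V|^2\mid Z]=|Z|^2-2\langle Z,G(Z)\rangle+\mathbb E[|Z'|^2\mid Z],\qquad \mathbb E[V\mid Z]=Z-G(Z).
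$$

By Lemma 5.1(b), we have $\mathbb E[|V|^2\mid Z]/k\to2$ and $|\mathbb E[V\mid Z]|/\sqrt k\to1$ in $L^1$. Since $|V|\le|Z|+|Z'|$, we also have $\mathbb E[|V|^2\mathbf 1_{|V|^2>9k}]=o(k)$. Hence there are numbers $\delta_k\to0$ such that the set $\mathcal G$ of all $z$ with

$$
\sum_{v\in\mathcal V}|v|^2q_z(v)\ge(2-\delta_k)k,\qquad\Big|\sum_{v\in\mathcal V}v\,q_z(v)\Big|\le(1+\delta_k)\sqrt k \tag{4}
$$

satisfies $\mathbb P(Z\in\mathcal G)\to1$.

**The image distribution.** Let $B_1$ and $B_2$ be the sets of lattice points in the centered balls of radii $\varrho$ and $\varrho+3\sqrt k$. Choose $\varrho$ so large that $\#B_2\le2\,\#B_1$.

Give the points of $B_1$ independent uniform labels from a set of size $\ell=\lceil e^{4L}\rceil$. Say that $y\in B_1$ is *confused* if another point with the same label is at least as close to $y+Z$ as $y$ is. At most $e^{F(Z)}$ lattice vectors satisfy $|Z-v|\le|Z|$. Averaged over the labels, the probability of confusion is therefore at most

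$$
\mathbb P(F(Z)>2L)+e^{2L}/\ell\le1/k
$$

for large $k$. Fix a labeling for which this bound holds on average over $y\in B_1$.

Label classes with fewer than $\#B_1/(2\ell)$ points cover at most half of $B_1$. So some class $B_0$ has $\#B_0\ge\#B_1/(2\ell)$ and average confusion probability at most $2/k$. Define

$$
\mu_k=\Big(1-\frac1k\Big)\mathrm{Unif}(B_0)+\frac1k\,\mathrm{Unif}(B_2).
$$

Let $\hat y(x)$ be a nearest point of $B_0$ if one lies within distance $2\sqrt k$ of $x$, and let $\hat y(x)=x$ otherwise. For $Y\sim\mu_k$ and $X=Y+Z$, the error of $\hat y$ is always at most $|Z|+2\sqrt k$. With probability $1-O(1/k)$, we have $\hat y(X)=Y\in B_0$. By Cauchy–Schwarz,

$$
\mathbb E|\hat y(X)-Y|^2=O(\sqrt k). \tag{5}
$$

Call $x$ *good* if $\hat y(x)\in B_0$ and $x-\hat y(x)\in\mathcal G$. Then $X$ is good with probability $1-o(1)$.

**Lemma 5.2.** Let $\varepsilon\in(0,1)$ and let $k$ be large. For every good $x$ and every $u\in\mathbb R^k$,

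$$
\mathbb P\Big(\|u-Y\|_{\mathcal V}\ge2-\frac{|u-\hat y(x)|}{\sqrt k}-\varepsilon\ \Big|\ X=x\Big)\ge\pi_k:=\frac{\varepsilon}{120\,k\ell}.
$$

*Proof.* Put $y_0=\hat y(x)$, $z=x-y_0$, $d=u-y_0$, $s=|d|/\sqrt k$ and $t=2-s-\varepsilon$. There is nothing to prove if $t\le0$. Otherwise $s<2$, and we set

$$
W(v)=|v|^2-\langle d,v\rangle-t\big(|v|^2/2+k^{9/10}\big).
$$

By (4), for large $k$ and uniformly in $u$,

$$
\sum_{v\in\mathcal V}W(v)q_z(v)\ge(1-t/2)(2-\delta_k)k-s(1+\delta_k)k-2k^{9/10}\ge\varepsilon k/2 .
$$

On $\mathcal V$ we have $W\le15k$. Hence the set of $v\in\mathcal V$ with $W(v)\ge0$ has $q_z$-mass at least $\varepsilon/30$. For each such $v$,

$$
\|u-(y_0+v)\|_{\mathcal V}\ge\langle v-d,\psi_v\rangle\ge t .
$$

The point $y_0+v$ lies in $B_2$. The measure $\mu_k$ gives mass at least $1/(k\,\#B_2)$ to each point of $B_2$, and at most $1/\#B_0\le4\ell/\#B_2$ to any point. Since $p$ is $\Lambda$-periodic, Bayes' formula gives

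$$
\mathbb P(Y=y_0+v\mid X=x)\ge\frac{q_z(v)}{4k\ell}.
$$

Summing over these $v$ proves the lemma. $\square$

**Many patches.** Let $Y$ consist of $M=\lceil\exp(k^{7/9})\rceil$ independent patches with law $\mu_k$. Then $n=kM$ and $k\le(\log n)^{9/7}$. Let $\Psi$ contain the atoms $\psi_v$ of every patch. Since $3/4<7/9<4/5$, we have $M\pi_k\to\infty$, and (3) gives $\mathbb E(\|\eta\|_\Psi-1)_+\to0$.

Let $\hat Y$ be obtained by applying $\hat y$ to each patch. By (5), $\mathbb E|\hat Y-Y|^2=o(n)$. In particular, $D^*=o(n)$.

Fix any reconstruction and $\varepsilon\in(0,1)$. Put $u=\Phi(X)$ and $s=|u-\hat Y|/\sqrt n$. We claim that

$$
\|u-Y\|_\Psi\ge2-s-2\varepsilon \tag{6}
$$

with probability $1-o(1)$, uniformly in $\Phi$.

The inequality is trivial when $s>2$. When $s\le2$, the fraction of patches with $|u_i-\hat Y_i|>(s+\varepsilon)\sqrt k$ is at most $s^2/(s+\varepsilon)^2\le1-\varepsilon/3$. With probability $1-o(1)$, at most $\varepsilon M/6$ patches are not good. On that event, at least $\varepsilon M/6$ good patches satisfy $|u_i-\hat Y_i|\le(s+\varepsilon)\sqrt k$.

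Conditionally on $X$ and on the seed of $\Phi$, the vector $u$ is fixed and the patches of $Y$ are independent. By Lemma 5.2, inequality (6) then fails with conditional probability at most $\exp(-\varepsilon M\pi_k/6)\to0$. This proves the claim.

Finally, $|u-Y|/\sqrt n\ge s-|\hat Y-Y|/\sqrt n\ge s-\varepsilon$ with probability $1-o(1)$. Adding this to (6) proves the theorem with $3\varepsilon$ in place of $\varepsilon$. $\square$

### 5.5 Proof of Theorem 3.1

Fix $\varepsilon\in(0,1)$ and write $\mathcal D(m,c)=m+(2-c)^2(1-m)$.

*Step 1: one block.* In the setting of Theorem 3.2, suppose that $e_\Phi\preceq c\eta$ with $c\in[1,2]$. Taking all radii equal to $c$ gives

$$
\mathbb E(\|e_\Phi\|_\Psi-c)_+\le2\,\mathbb E(\|\eta\|_\Psi-1)_+\to0 .
$$

By Theorem 3.2, $|e_\Phi|/\sqrt n\ge2-c-o(1)$ with probability $1-o(1)$, uniformly in $\Phi$ and $c$. So there are $n_1$ and a law $\nu$ on $\mathbb R^{n_1}$ with two properties under standard white noise:

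- its minimum MSE is at most $\varepsilon n_1$;
- every reconstruction with factor at most $c$ has MSE at least $((2-c)^2-\varepsilon)n_1$.

*Step 2: general $m$.* Let $K=\lceil1/\varepsilon\rceil$ and $n_0=Kn_1$. Form a law $\nu'$ on $\mathbb R^{n_0}$ from $K$ independent blocks. Of these, $\lceil mK\rceil$ have law $\mathcal N(0,\varepsilon^{-1}I)$ and the others have law $\nu$. A Gaussian block has minimum MSE $n_1/(1+\varepsilon)$. Hence $\nu'$ has minimum MSE at most $(m+2\varepsilon)n_0$.

The relation $\preceq$ passes to each block. For the reconstruction of one block, the data of the other blocks act as an independent seed. Since $\mathcal D$ is nondecreasing in $m$, a factor at most $c$ forces MSE at least $(\mathcal D(m,c)-\varepsilon)n_0$.

*Step 3: general $\Sigma$.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma$, and whiten in an eigenbasis. The loss becomes $\sum_i\lambda_ie_i^2$. Divide the coordinates into consecutive groups of size $n_0$. Give the complete groups independent copies of $\nu'$, and set the remaining coordinates of $Y$ to zero.

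Let $\lambda_g^+$ and $\lambda_g^-$ be the largest and smallest eigenvalues in the complete group $g$. Comparing each group with its neighbor gives

$$
n_0\sum_g\lambda_g^+\le D_0+n_0\lambda_1,\qquad n_0\sum_g\lambda_g^-\ge D_0-n_0\lambda_1 .
$$

Suppose that $D_0/\lambda_1\ge n_0/\varepsilon$. Applying Step 2 to each group gives $D^*\le(m+2\varepsilon)(1+\varepsilon)D_0$. It also gives $D(\Phi)\ge(\mathcal D(m,c)-2\varepsilon)D_0$ whenever $\kappa(\Phi)\le c$. Replacing $\varepsilon$ by $\varepsilon/5$ proves the first assertion. The limit follows by applying it with $m-\varepsilon$ in place of $m$ and using Theorem 2.3. $\square$

### 5.6 Proof of Proposition 3.3

Let $X\sim\mathcal N(0,I_k)$ and $Y=(X,\sigma X)$. Here $\sigma$ is an independent sign that equals $-1$ with probability $1/k$. The second half of $\eta$ is standard Gaussian, so $D_0=k$. The reconstruction $(X,X)$ has MSE $4$.

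Let $u$ be the second half of $\Phi(X)$, and put $e=u-\sigma X$. Since $\cosh t=1+\int_0^\infty(|t|-R)_+\cosh R\,dR$, the hypothesis implies

$$
\mathbb E\cosh(\langle e,\lambda\rangle/c)\le \exp(|\lambda|^2/2)\qquad\text{for all }\lambda\in\mathbb R^k .
$$

Averaging over $\lambda\sim\mathcal N(0,\theta I)$, with $\theta=k^{-1/2}$, gives $\mathbb E\exp(\theta|e|^2/(2c^2))\le(1-\theta)^{-k/2}$. Restrict this to the event $\sigma=-1$, which is independent of $(u,X)$, and apply Jensen's inequality:

$$
\|u+X\|^2\le\frac{c^2}\theta\big(2\log k-k\log(1-\theta)\big)=(1+o(1))c^2k .
$$

Thus $\|u-X\|\ge2\|X\|-\|u+X\|\ge(2-c-o(1))\sqrt k$. The claim follows from $D(\Phi)\ge(1-1/k)\|u-X\|^2$. $\square$

### 5.7 Proof of Theorem 3.4

Normalize the atoms so that $\langle\Sigma\psi,\psi\rangle=1$. For one atom $\psi$, put $Z=\langle\eta,\psi\rangle$ and $d=\Sigma\psi$. Then $Z$ is standard normal, and $\eta^\perp=\eta-Zd$ is independent of $Z$.

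**Lower bound.** Let $Y$ be uniform on $\{0,Ad\}$. The likelihood ratio is an increasing function of $\langle X,\psi\rangle$, which has law $\mathcal N(0,1)$ or $\mathcal N(A,1)$. Thresholding it at $A/2$ gives $D^*\le A^2|d|^2e^{-A^2/8}$. We can therefore arrange $D^*\le\varepsilon D_0$ with $A^2=(8+o(1))\log(1/\varepsilon)$.

If $\kappa_\Psi(\Phi)\le c$, then

$$
\mathbb P\big(\langle\Phi(X),\psi\rangle\le1\mid Y=Ad\big)\le2\,\mathbb E\big(c|Z|-(A-2)\big)_+\le\mathbb P\big(Z>A/c-o(A)\big).
$$

By the Neyman–Pearson lemma,

$$
\mathbb P\big(\langle\Phi(X),\psi\rangle>1\mid Y=0\big)\ge\mathbb P\big(Z>A-A/c+o(A)\big)=\varepsilon^{4(1-1/c)^2+o(1)}.
$$

The MSE is at least this probability divided by $2|\psi|^2$.

**A test for one atom.** Fix $b\in(1,c)$ and put $\beta=1-1/b\in(0,1/2)$. Keep the seed of $\Phi$ the same in all evaluations. Define the random function

$$
g(z)=\langle\Phi(Y+\eta^\perp+zd)-Y,\psi\rangle,
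$$

which is independent of $Z$. The coefficient error is $g(Z)$, and the observed residual is $r=\langle X-\Phi(X),\psi\rangle=Z-g(Z)$. Suppose that

$$
\mathbb E\,g(Z)^2\le e^{-a^2/2} \tag{7}
$$

for a known, large number $a$. The test has three cases.

- If $|r|\le(b-1)a$, accept.
- If $|r|>2\beta a$, reject.
- Otherwise, *probe* the network. Put $\rho=|r|/\beta-a$, draw $\xi$ uniformly from $[0,1]$, and set $\zeta=\operatorname{sign}(r)(\rho-|r|)+\xi$. Accept if and only if $|\langle\Phi(X+\zeta d)-\Phi(X),\psi\rangle|\le2$.

When a probe is made, $|r|\le\rho\le a$. The acceptance condition reads $|g(Z')-g(Z)|\le2$, where

$$
Z'=Z+\zeta=g(Z)+\operatorname{sign}(r)\rho+\xi .
$$

**Lemma 5.3.** With implied constants depending only on $b$, the following hold.

(a) $\mathbb P(\text{reject})\le\exp(-2\beta^2a^2+O(a))$.

(b) On the event $E=\{\text{accept},\ |g(Z)|>b|Z|\}$, we have $|g(Z)|\le2a$. For $1<t\le2a$,

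$$
\mathbb P(E,\ |g(Z)|\ge t)\le\exp\big(-t^2/(2b^2)+O(a)\big).
$$

*Proof.* By (7), the set $\{z\in[-z_1,z_1]:|g(z)|>1\}$ has expected Lebesgue measure at most $\sqrt{2\pi}\,e^{(z_1^2-a^2)/2}$. This set is independent of $Z$. Given $g$ and $Z$, the probe position $Z'$ is uniform on an interval of length one. Hence, for $z_0,z_1\ge0$,

$$
\mathbb P\big(\text{probe},\ |Z|\ge z_0,\ |Z'|\le z_1,\ |g(Z')|>1\big)\le3\exp\Big(-\frac{z_0^2+a^2-z_1^2}2\Big). \tag{8}
$$

(a) The event $|g(Z)|>1$ has probability at most $e^{-a^2/2}\le e^{-2\beta^2a^2}$. Suppose that $|g(Z)|\le1$. Rejection without a probe then requires $|Z|\ge2\beta a-1$, whose probability obeys the stated bound.

Rejection after a probe requires $|g(Z')|>1$. Cover $[(b-1)a,2\beta a]$ by $O(a)$ intervals $[r_0,r_0+1]$ with $r_0$ in this range, and put $\rho_0=r_0/\beta-a$. If $|r|$ lies in such an interval, then $|Z|\ge r_0-1$ and $|Z'|\le\rho_0+O(1)$. By (8), its contribution is at most

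$$
\exp\Big(-\frac{r_0^2+a^2-\rho_0^2}2+O(a)\Big).
$$

The numerator is concave in $r_0$. It equals $a^2$ at the left endpoint and $4\beta^2a^2$ at the right endpoint. It is therefore at least $4\beta^2a^2$ throughout, which proves (a).

(b) Put $s=|g(Z)|$. On $E$, the numbers $r$ and $g(Z)$ have opposite signs, and $|r|\ge s-|Z|>\beta s$. Acceptance therefore gives $s<|r|/\beta\le2a$.

For $1<t\le ba$, the bound follows from (7). Let $t>ba$ and $s\ge t$. Then $|r|>\beta ba=(b-1)a$, so a probe was made, and $|g(Z')|\ge s-2>1$. Since $|r|\le\rho\le a\le s$,

$$
|Z|=s-|r|,\qquad |Z'|\le s-\rho+1 .
$$

Cover the region $\{(s,|r|):t\le s\le|r|/\beta\le2a\}$ by $O(a^2)$ unit squares, each containing a point $(s_0,r_0)$ of the region. By (8), one square contributes at most

$$
\exp\Big(-\frac{(s_0-r_0)^2+a^2-(s_0-\rho_0)^2}2+O(a)\Big).
$$

It remains to show that

$$
Q(s):=(s-r_0)^2+a^2-(s-\rho_0)^2-s^2/b^2\ge0\qquad\text{on }[ba,\ r_0/\beta].
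$$

The function $Q$ is concave. We have $Q(ba)\ge0$, because $r_0\le\rho_0\le ba$. At $s=r_0/\beta$, we have $s-\rho_0=a$ and $s-r_0=s/b$, so $Q(s)=0$. This proves (b). $\square$

**Upper bound.** Let $D(\Phi)\le\varepsilon D_0$, and define $a$ by $e^{-a^2/2}=\varepsilon D_0\max_j|\psi_j|^2$. Then (7) holds for every atom, and $a^2=(2+o(1))\log(1/\varepsilon)$.

Let $\Phi'$ output $\Phi(X)$ if all atoms accept, and $X$ otherwise. Lemma 5.3(a), a union bound and Hölder's inequality with arbitrarily high Gaussian moments give

$$
D(\Phi')\le D(\Phi)+\mathbb E\big[|\eta|^2\mathbf 1_{\text{some atom rejects}}\big]\le\exp(-2\beta^2a^2+o(a^2))=\varepsilon^{4\beta^2+o(1)} . \tag{9}
$$

We check that $\kappa_\Psi(\Phi')\le c$ for small $\varepsilon$. Fix an atom, and let $e'$ be the corresponding coefficient error of $\Phi'$. Either $e'=Z$, or the atom accepts and $e'=g(Z)$. Hence

$$
\mathbb P(|e'|>t)\le\mathbb P(b|Z|>t)+\mathbb P(E,\ |g(Z)|>t).
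$$

For $t>2a$, the last term vanishes. For $\beta a\le t\le2a$, the right side is at most $\exp(-t^2/(2b^2)+O(a))$. Since $b<c$, it follows for large $a$ that

$$
\mathbb P(|e'|>t)\le\mathbb P(c|Z|>t)\qquad\text{for all }t\ge\beta a .
$$

Integration gives $\mathbb E(|e'|-R)_+\le\mathbb E(c|Z|-R)_+$ for $R\ge\beta a$. For $R<\beta a$, the same inequality holds for large $a$, because (9) gives $\mathbb E|e'|\le\exp(-\beta^2a^2+o(a^2))$, whereas

$$
\mathbb E(c|Z|-R)_+\ge\mathbb E(|Z|-\beta a)_+=\exp(-\beta^2a^2/2+o(a^2)).
$$

Letting $b\uparrow c$ proves the exponent.

**Orthonormal bases.** Let $\sigma_j^2$ be the noise variance of the $j$-th coefficient, and let $\varepsilon_j\sigma_j^2$ be its MSE under $\Phi$. Run the test with $e^{-a_j^2/2}=\varepsilon_j$, and replace only the rejected coefficients by those of $X$. Coefficients with $\varepsilon_j=0$ are kept.

Choose $b<c$ with $4\beta^2>\gamma$. The estimates above now concern one coefficient, so their constants depend only on $c$ and $\gamma$. If $\varepsilon_j\le\varepsilon_0(c,\gamma)$, they give a factor at most $c$ and MSE at most $\varepsilon_j^\gamma\sigma_j^2$. If $\varepsilon_j>\varepsilon_0$, use the coefficient of $X$.

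Put $K=\varepsilon_0^{-\gamma}$. Since $\sum_j\sigma_j^2=D_0$ and $\gamma<1$, Jensen's inequality gives

$$
D(\Phi')\le K\sum_j\sigma_j^2\varepsilon_j^\gamma\le KD_0\big(D(\Phi)/D_0\big)^\gamma\le K\varepsilon^\gamma D_0.\qquad\square
$$
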